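\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Sn}{\mathsf{S}}

\title{The Optimal Depth Exponent for Sparse Covers\\ of Deep Ramp Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barron and Klusowski showed that the ramp networks of depth $L$ and composite variation $v$ are covered, to accuracy $\epsilon$ and for all input distributions at once, by one finite family of sparse networks. The number of weights and the log-cardinality are proportional to $L^3v^2/\epsilon^2$. What is the right power of $L$? We show that it is two. On the order of $L^2v^2/\epsilon^2$ weights always suffice, and $Lv^2/\epsilon^2$ suffice for evenly weighted networks. There is a cover of log-cardinality $O(L^2v^2\epsilon^{-2}\log(2d_{in}))$, where $d_{in}$ is the input dimension, with no term for the hidden layers. The main tool is a sampling inequality in which errors do not accumulate across layers. For polynomially large $d_{in}$, lower bounds match the general upper bounds to within a factor $L^{o(1)}$, even when the approximants are arbitrary functions.
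\end{abstract}

\section{Introduction}

A deep network with controlled weights can be described far more briefly than its parameter count suggests. The main theorem of Barron and Klusowski \cite{BK18} makes this precise. By sampling $M$ paths through a depth $L$ ramp network of composite variation $v$, they obtain an approximant with at most $LM$ nonzero weights and squared $\mathbb{L}^2(P)$ error at most $L^2v^2/M$. It belongs to a family of log-cardinality at most
\begin{equation}\label{eq:old}
(L-2)M\log(\min\{\bar d,2M\})+M\log(8e\,d_{in}),
\end{equation}
where $\bar d$ is the geometric mean of the widths $d_2,\dots,d_{L-1}$.

Two features distinguish this theorem from the entropy bounds later obtained through Rademacher complexity \cite{BK19}. The approximants are sparse, and the family does not depend on $P$. The best subsequent result with these features that we know of is due to Theisen et al.\ \cite{T19}. They retain the sampling scheme and its accuracy, and state the count $M(L\log8+\log(e\,d_{in}))$. In both papers the cost of a given accuracy is cubic in $L$.

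We obtain the same accuracy with $3M$ weights in total, and we show that the first term of \eqref{eq:old} can be deleted at the price of an absolute constant in the second. We then prove that the remaining power of $L$ cannot be lowered. The table lists the orders of magnitude, each to be multiplied by $v^2/\epsilon^2$.
\begin{center}
\begin{tabular}{lll}
 & nonzero weights & log-cardinality\\ \hline
Barron and Klusowski \cite{BK18} & $L^3$ & $L^3\log\min\{\bar d,2L^2v^2/\epsilon^2\}+L^2\log d_{in}$\\
Theisen et al.\ \cite{T19} & $L^3$ & $L^3+L^2\log d_{in}$\\
Theorems \ref{thm:main} and \ref{thm:card} & $L^2$ & $L^2\log d_{in}$\\
Lower bound, Corollary \ref{cor:opt} & $L^{2-o(1)}$ & $L^{2-o(1)}\log d_{in}$
\end{tabular}
\end{center}

Sections \ref{sec:deep} and \ref{sec:var} set up the networks and their variations. Section \ref{sec:construct} builds and counts the approximants. The upper bounds are stated in Section \ref{sec:main} and proved in Sections \ref{sec:proof} and \ref{sec:card}. Section \ref{sec:disc} compares them with earlier work, and Section \ref{sec:stat} gives a statistical application. The lower bounds occupy Section \ref{sec:opt}. The appendix treats reduced variation and proves a combinatorial lemma.

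\section{Deep Networks}\label{sec:deep}

We adopt the conventions of \cite{BK18}. Let $\phi(z)=\max\{z,0\}$, $x\in[-1,1]^{d_{in}}$ and $L\ge2$. Layer $0$ consists of the output, labelled $0$. Layer $L$ consists of the $2d_{in}$ inputs $\pm x_i$. The hidden layers have widths $d_1,\dots,d_{L-1}$. Every node other than an input is called a \emph{unit}.

A unit $j$ combines the nodes $k$ of the next layer with weights $w_{jk}\ge0$ and applies a function $\phi_j$. This is $\phi$ or $-\phi$ for a hidden unit and the identity for the output, whose value is finally multiplied by $w_0>0$. A ramp network with signed weights takes this form when its widths are doubled. Offsets are supplied by a constant coordinate. Our upper bounds persist if a fixed Lipschitz(1) function is applied at the output, since it can be applied to the approximants too.

We write $\|\cdot\|_P$ for the $\mathbb{L}^2(P)$ norm and $[n]=\{1,\dots,n\}$. The letter $C$ denotes an absolute constant that may change between occurrences.

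\section{Network and Bottleneck Variations}\label{sec:var}

The weight of a path is the product of the weights along it. Let $V_j^{in}$ be the total weight of the paths from $j$ to the inputs. Let $V_j^{out}$ be that of the paths from the output to $j$, including the factor $w_0$. The variation and the average variation are
\[
V=V_0^{out}V_0^{in},\qquad \overline V=\frac1{2L}\sum_{\text{units }j}(V_j^{out}+V_j^{in}).
\]
The class $\calF_{L,v}$ consists of the depth $L$ networks whose composite variation $\overline V\sqrt V$ is at most $v$.

Assume $V>0$ and discard the nodes with $V_j^{out}V_j^{in}=0$. The numbers $p_{jk}=w_{jk}V_k^{in}/V_j^{in}$ are the transition probabilities of a Markov chain running from the output to the inputs. It visits $j$ with probability $a_j=V_j^{out}V_j^{in}/V$. As observed in \cite{BK18}, homogeneity of $\phi$ gives
\[
f=Vz_0,\qquad z_j=\phi_j(u_j),\qquad u_j=\sum_kp_{jk}z_k,
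\]
where $z_k=\pm x_i$ at the inputs. In particular $|z_j|\le1$.

Define the \emph{spread} of the network to be $T=\sum_{\text{units }j}\sqrt{a_j}$. A layer of width $n$ contributes between $1$ and $\sqrt n$, so $T\ge L$. The inequality between geometric and arithmetic means gives
\begin{equation}\label{eq:spread}
VT\le L\,\overline V\sqrt V .
\end{equation}
Equality holds once each unit is rescaled so that $V_j^{in}=V_j^{out}$, which changes none of $f$, $V$ and $T$. Members of $\calF_{L,v}$ thus satisfy $VT\le Lv$ and $V\le v$.

For nonnegative numbers $c=(c_j)$ attached to the units, put $\Sn_k(c)=0$ at the inputs and
\[
\Sn_j(c)=\max\Big\{c_j,\ \sum_kp_{jk}\Sn_k(c)\Big\}
\]
at the units. This is the Snell envelope from optimal stopping: $\Sn_0(c)$ is the largest expected value of $c$ at a stopping time of the chain. It is monotone and positively homogeneous in $c$. Induction over the layers shows that, for any constant $\gamma\ge0$,
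\begin{equation}\label{eq:snell}
\Sn_0(\gamma+c)\le\gamma+\sum_ja_jc_j .
\end{equation}

We call $V\,\Sn_0(a^{-1/2})$ the \emph{bottleneck variation}. By \eqref{eq:snell} it is at most $VT\le Lv$, and it can be much smaller. Call a network \emph{evenly weighted} if every hidden layer has $n$ units, each with $a_j=1/n$. Then $\Sn_0(a^{-1/2})=\sqrt n\le2T/L$, so the bottleneck variation is at most $2v$.

\section{Sampling and Counting the Approximants}\label{sec:construct}

Give each unit $j$ a number of draws $m_j$. Independently of all other units, it draws $m_j$ independent nodes from $(p_{jk})_k$, and we let $\tilde p_{jk}$ be their relative frequencies. The value $m_j=0$ means that the unit is deleted, so that $\tilde p_{jk}=0$. The value $m_j=\infty$ means that $\tilde p_{jk}=p_{jk}$. Leaving the inputs unchanged, set
\[
\tilde z_j=\phi_j(\tilde u_j),\qquad\tilde u_j=\sum_k\tilde p_{jk}\tilde z_k .
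\]

Under path sampling, unit $j$ receives $Ma_j$ draws on average. We allocate them according to $\sqrt{a_j}$ instead. For an integer $M\ge1$, let
\begin{equation}\label{eq:alloc}
t_j=\frac{M\sqrt{a_j}}{T},\qquad
m_j=\begin{cases}\lceil t_j\rceil+1&\text{if }t_j>1,\\0&\text{otherwise.}\end{cases}
\end{equation}
We have $\sum_jt_j=M$ and $m_j\le3t_j$. Hence fewer than $M$ units are retained, and there are at most $3M$ draws over all layers together.

For $f\in\calF_{L,v}$ the approximant is $\tilde f=\hat V\tilde z_0$. Here $\hat V$ is an independent, unbiased random rounding of $V$ to an adjacent point of $\{0,v/M,\dots,v\}$. Absorbing $\hat V$ into the output weights leaves at most $3M$ nonzero weights.

Let us count the possible outcomes as $f$ ranges over $\calF_{L,v}$. Let $d\le\infty$ bound $d_2,\dots,d_{L-1}$, with $d=1$ if $L=2$, and put
\[
d^\circ=\max\{2d_{in},\min\{d,M\}\}.
\]
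If some layer retains no unit, then $\tilde f=0$. Otherwise, list the retained hidden units layer by layer. Record the sign of each and whether it begins a new layer. There are fewer than $4^M$ such records.

Given the record, represent all deleted targets by one symbol. The output then has at most $M$ possible targets, and each hidden unit has at most $d^\circ+1$. The draws form a multiset of size at most $3M$ from at most $M(d^\circ+2)$ pairs, and this multiset determines $\tilde z_0$. There are $M+1\le2^M$ values of $\hat V$. The number of outcomes is therefore at most
\begin{equation}\label{eq:count}
8^M\binom{M(d^\circ+5)}{3M}\le\Big(\frac{2e(d^\circ+5)}3\Big)^{3M}\le(7d^\circ)^{3M}.
\end{equation}

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
For every integer $M\ge1$ there is a family $\widetilde\calF$ of depth $L$ networks, of log-cardinality at most $3M\log(7d^\circ)$, whose members have variation at most $v$ and at most $3M$ nonzero weights, with the following property. For every $f\in\calF_{L,v}$ and every probability measure $P$ on $[-1,1]^{d_{in}}$, some $\tilde f\in\widetilde\calF$ satisfies
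\[
\|f-\tilde f\|_P^2\le\frac{L^2v^2}{M}.
\]
If $f$ has bottleneck variation at most $v^*$, where $v\le v^*\le Lv$, the right side may be replaced by $Lvv^*/M$.
\end{theorem}

Since $\max\{d_2,\dots,d_{L-1}\}\le\bar d^{\,L-2}$, this log-cardinality never exceeds three times \eqref{eq:old}, and it is free of the factor $L-2$. When only the cardinality matters, the hidden layers can be removed from the logarithm as well.

\begin{definition}
A finite set $\calG$ of Borel functions is a \emph{universal $\epsilon$-cover} of $\calF$ if, for every $f\in\calF$ and every probability measure $P$ on $[-1,1]^{d_{in}}$, some $h\in\calG$ has $\|f-h\|_P\le\epsilon$. The least value of $\log|\calG|$ is denoted by $\calU_{\calF}(\epsilon)$.
\end{definition}

\begin{theorem}\label{thm:card}
For all $L$, $v$, $d_{in}$ and $\epsilon>0$, with no restriction on the widths,
\[
\calU_{\calF_{L,v}}(\epsilon)\le C\,\frac{L^2v^2}{\epsilon^2}\log(2d_{in}).
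\]
\end{theorem}

The counterpart for reduced variation is Theorem \ref{thm:red} in the appendix.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

A unit suffers sampling error only to the extent that the values it averages disagree. The same disagreement makes the second moment of the average smaller than that of the values. Second moments lie in $[0,1]$, so they can drop by at most one over the entire depth. The next lemma tracks the error and the second moment together.

\begin{lemma}\label{lem:bottle}
Let $m_j\in\{0,2,3,\dots,\infty\}$. Put $c_j=1$ if $m_j=0$, and $c_j=1/(m_j-1)$ otherwise. Then, for every $x$ and every node $j$,
\[
\E(\tilde z_j-z_j)^2\le\Sn_j(c)\,\big(1-\E\tilde z_j^2\big).
\]
\end{lemma}

\begin{proof}
We use induction, starting from the inputs, where both sides vanish. At a deleted unit, $\tilde z_j=0$ and $z_j^2\le1\le\Sn_j(c)$. At any other unit, write
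\[
\mu=\sum_kp_{jk}\tilde z_k,\qquad\rho=\sum_kp_{jk}\E\tilde z_k^2,\qquad\sigma^2=\rho-\E\mu^2\ge0 .
\]
Given the draws on the layers nearer the inputs, $\tilde u_j$ has mean $\mu$ and variance $(\sum_kp_{jk}\tilde z_k^2-\mu^2)/m_j$. Hence
\[
\E(\tilde u_j-u_j)^2=\E(\mu-u_j)^2+\frac{\sigma^2}{m_j},\qquad
\E\tilde u_j^2=\rho-\Big(1-\frac1{m_j}\Big)\sigma^2 .
\]
The second identity gives $\E\tilde u_j^2\le\rho\le1$ and $\sigma^2/m_j=c_j(\rho-\E\tilde u_j^2)$. Minkowski's inequality, the induction hypothesis and the Cauchy--Schwarz inequality give
\[
\E(\mu-u_j)^2\le\Big(\sum_kp_{jk}\sqrt{\Sn_k(c)(1-\E\tilde z_k^2)}\Big)^2
\le(1-\rho)\sum_kp_{jk}\Sn_k(c).
\]
No independence among the $\tilde z_k$ is needed for this. Adding the two contributions,
\[
\E(\tilde u_j-u_j)^2\le\Sn_j(c)\big[(1-\rho)+(\rho-\E\tilde u_j^2)\big]=\Sn_j(c)(1-\E\tilde u_j^2).
\]
The claim follows because $|\tilde z_j-z_j|\le|\tilde u_j-u_j|$ and $|\tilde z_j|\le|\tilde u_j|$.
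\end{proof}

The allocation \eqref{eq:alloc} has $c_j\le1/t_j=(T/M)a_j^{-1/2}$ at every unit. Consequently
\[
V^2\Sn_0(c)\le\frac{(VT)\,\big(V\Sn_0(a^{-1/2})\big)}{M}\le\frac{Lvv^*}M .
\]
Also $\mathrm{Var}(\hat V)\le v^2/(4M^2)\le Lvv^*/M$. By Lemma \ref{lem:bottle}, at every $x$,
\[
\E(\tilde f-f)^2=V^2\,\E(\tilde z_0-z_0)^2+\mathrm{Var}(\hat V)\,\E\tilde z_0^2\le\frac{Lvv^*}M .
\]
After integration against $P$, some outcome has error no larger than this expectation. Take $\widetilde\calF$ to be the set of outcomes counted in \eqref{eq:count}. The choice $v^*=Lv$ is valid for every $f\in\calF_{L,v}$, so both assertions are proved. \qed

\medskip
Equal numbers of draws give a form of Maurey's lemma that holds at every depth.

\begin{corollary}\label{cor:fanin}
For any $P$ and $m\ge2$, a network of variation $V$ can be pruned and reweighted, with variation $V$ and at most $m$ incoming weights per unit, so that the squared $\mathbb{L}^2(P)$ error is at most $V^2/(m-1)$.
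\end{corollary}

\section{Cardinality Improvement}\label{sec:card}

We now prove Theorem \ref{thm:card}. The zero function is a cover at any accuracy $\epsilon\ge v$. So it suffices, for each integer $M\ge1$ and $\epsilon=Lv/\sqrt M$, to find a universal $4\epsilon$-cover of log-cardinality $CM\log(2d_{in})$. Theorem \ref{thm:main} provides one if $M\le d_{in}^{100}$. Suppose then that $d_{in}<M^{1/100}$. We split the class according to $V$.

\subsection{Small variation}

Consider the networks with $V\le V_1:=\min\{v,\epsilon M^{11/24}\}$. We may assume $V_1>\epsilon$. We cover them in the supremum norm, using two published facts.
\begin{enumerate}
\item On any $n$ points of the cube, the depth $L$ networks of variation at most $V_1$ have normalized Rademacher complexity at most $CV_1\sqrt{(L+\log(2d_{in}))/n}$ \cite{GRS,BK19}.
\item If a class is bounded by $V_1\ge\epsilon$ and has fat-shattering dimension $D$ at scale $\epsilon/4$, then its restriction to $n$ points has a maximum-norm $\epsilon$-cover of log-cardinality at most $C(D+1)\log^2(2nV_1/\epsilon)$ \cite{ABCH}.
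\end{enumerate}
The Rademacher complexity on a set shattered at scale $\epsilon/4$ is at least $\epsilon/4$. Also $LV_1^2/\epsilon^2\le(Lv/\epsilon)(V_1/\epsilon)\le M^{23/24}$. The first fact therefore gives $D\le Cd_{in}M^{23/24}$.

Choose a grid of $n\le(2V_1/\epsilon)^{d_{in}}$ points within maximum-norm distance $\epsilon/V_1$ of every point of the cube. The networks are $V_1$-Lipschitz for that norm. Apply the second fact on the grid, and extend each covering vector by its value at a nearest grid point. This gives a supremum-norm $2\epsilon$-cover of log-cardinality at most
\[
Cd_{in}^3M^{23/24}\log^2(2M)\le CM .
\]

\subsection{Large variation}

The remaining networks have $V>\epsilon M^{11/24}$, and hence $T\le Lv/V<M^{1/24}$. We arrange that there are few links between their units. Call a unit \emph{heavy} if $a_j\ge M^{-2/3}$, and \emph{light} if $M^{-1}\le a_j<M^{-2/3}$. Heavy units follow \eqref{eq:alloc}, light units make $\lceil M^{1/3}\rceil$ draws, and the other units are deleted.

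Let primes refer to the network in which only the heavy units have been sampled. Lemma \ref{lem:bottle} and \eqref{eq:snell} give $\E\|z_0'-z_0\|_P\le T/\sqrt M$. Let $a_j'$ be the total $p'$-weight of the paths from the output to $j$. Independence across layers gives $\E a_j'\le a_j$. We have
\[
\tilde u_j-u_j'=\sum_kp'_{jk}(\tilde z_k-z_k')+\Delta_j,\qquad
\Delta_j=\sum_k(\tilde p_{jk}-p'_{jk})\tilde z_k,
\]
so iteration yields $|\tilde z_0-z_0'|\le\sum_ja_j'|\Delta_j|$.

At a heavy unit $\Delta_j=0$. At a light unit, $\Delta_j$ has mean square at most $M^{-1/3}$, conditionally on the draws of all other units. Elsewhere $|\Delta_j|\le1$. Since $\sum_{a_j<\tau}a_j\le T\sqrt\tau$,
\[
\E\|\tilde z_0-z_0'\|_P\le M^{-1/6}\,TM^{-1/3}+TM^{-1/2}=2T/\sqrt M .
\]
Multiplying by $V$, and rounding $V$ to a multiple of $v/M$, we find an outcome within $4\epsilon$ of $f$.

There are at most $TM^{1/3}$ heavy units and at most $TM^{1/2}\le M^{13/24}$ retained units. The light units make at most $2TM^{5/6}\le2M^{7/8}$ draws. Thus there are at most $T^2M^{5/6}+2M^{7/8}\le3M^{11/12}$ distinct links between retained units. Specifying these links, their multiplicities, the signs, the $m_j$ and the rounded $V$ contributes at most $CM^{11/12}\log(2M)\le CM$ to the log-cardinality.

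At most $5M$ draws land on inputs. Listed unit by unit, with separators and padding, they form a word of length $6M$ over $2d_{in}+2$ letters. This contributes $6M\log(2d_{in}+2)$ and completes the proof. \qed

\section{Discussion}\label{sec:disc}

Sparse approximation by sampling goes back to Maurey \cite{Pisier} and, for networks, to Barron \cite{B93}. The Markov representation and the role of $\sum_j\sqrt{a_j}$ come from \cite{BK18}. Sampling the incoming weights of each unit separately has also been used before, for example in \cite{Baykal,EW}. We note three differences from earlier work.

\begin{enumerate}
\item In \cite{BK18,T19}, the layers are replaced one at a time and the errors are summed. The direct approximation theorem of E and Wojtowytsch \cite{EW} likewise has squared error of order $L^2V^2/m$ for branching number $m$. Corollary \ref{cor:fanin} has no such factor. For evenly weighted networks, Theorem \ref{thm:main} lowers the number of weights from order $L^3v^2/\epsilon^2$ to order $Lv^2/\epsilon^2$.

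\item Building on \cite{GRS}, the paper \cite{BK19} gives entropy of order $V^2(L+\log d_{in})/\epsilon^2$ for a given input distribution. See \cite{NN} for other activations and norms. That bound is smaller than ours, but its cover depends on the distribution and carries no sparsity guarantee. Corollary \ref{cor:opt} shows that this order is unattainable both for universal covers and for the number of weights.

\item The lower bound in \cite{T19} concerns the error of path sampling for $L=2$. The lower bounds below apply to every method of approximation.
\end{enumerate}

Our results leave a gap of $L^{O(1/\log\log L)}$ between the upper and lower bounds. Also, when $d_{in}<M^{1/100}$, the cover of Theorem \ref{thm:card} need not consist of sparse networks.

\section{Implications for Statistical Learning}\label{sec:stat}

Universality is useful when the inputs are chosen adaptively, because their distribution then depends on the unknown target. Suppose that $X_t$ may depend arbitrarily on the past, that $|Y_t|\le B$, and that $Y_t$ has conditional mean $f(X_t)$ given $X_t$ and the past.

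\begin{corollary}
There are estimators $\hat f_t$, based on the first $t-1$ observations, such that for every $f\in\calF_{L,v}$ and every such design,
\[
\frac1n\sum_{t=1}^n\E\big(\hat f_t(X_t)-f(X_t)\big)^2\le CBLv\sqrt{\frac{\log(2d_{in})}n}.
\]
\end{corollary}

\begin{proof}
Clip a universal $\epsilon$-cover $\calG$ to $[-B,B]$. On every data sequence, the exponentially weighted average with rate $1/(8B^2)$ has cumulative squared loss at most $8B^2\log|\calG|$ above that of each member \cite[Section 3.3]{CBL}. Take expectations, and compare with the member that approximates $f$ under the average $P$ of the laws of $X_1,\dots,X_n$. The left side is then at most $\epsilon^2+8B^2n^{-1}\log|\calG|$. Apply Theorem \ref{thm:card} with $\epsilon^2=BLv\sqrt{\log(2d_{in})/n}$.
\end{proof}

For independent and identically distributed inputs, the bound of \cite{BK19} is sharper.

\section{Optimality}\label{sec:opt}

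We show that the factor $T^2$ is needed, up to $T^{o(1)}$, whenever the depth is large compared with $\log T$.

\begin{theorem}\label{thm:lower}
There are absolute constants $C$ and $g_0$ for which the following holds. Let $\calF$ be the class of depth $L$ networks with variation at most $V$ and spread at most $T$, where $T\ge2L$. Suppose that
\[
g=\big\lfloor\min\{L/\log T,\sqrt{\log T}\}\big\rfloor\ge g_0,
\]
and put $\eta=C/\log g$. Let $0<\epsilon\le VT^{-\eta}$ and $d_{in}\ge(TV/\epsilon)^5$.
\begin{enumerate}
\item[(a)] There are $f\in\calF$ and $P$ such that every function $h$ with $\|f-h\|_P\le\epsilon$ depends on at least $T^{2-\eta}V^2/\epsilon^2$ coordinates.
\item[(b)] $\calU_\calF(\epsilon)\ge T^{2-\eta}(V^2/\epsilon^2)\log d_{in}$.
\end{enumerate}
\end{theorem}

Take $T=2L$ and $V=v/2$. Then $\calF\subset\calF_{L,v}$, by the equality case of \eqref{eq:spread}. A network has at least as many nonzero weights as it has relevant coordinates. Together with Theorems \ref{thm:main} and \ref{thm:card}, this gives the following conclusion.

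\begin{corollary}\label{cor:opt}
If $L$ is sufficiently large, $\epsilon\le vL^{-C/\log\log L}$ and $d_{in}\ge(Lv/\epsilon)^5$, then
\[
L^{2-C/\log\log L}\,\frac{v^2}{\epsilon^2}\log d_{in}\ \le\ \calU_{\calF_{L,v}}(\epsilon)\ \le\ CL^2\,\frac{v^2}{\epsilon^2}\log d_{in}.
\]
Without the factor $\log d_{in}$, the same bounds hold for the number of nonzero weights needed for accuracy $\epsilon$, in the worst case over $f\in\calF_{L,v}$ and $P$.
\end{corollary}

To prove Theorem \ref{thm:lower}, we hide a random bit among $r\le T^2$ other bits. A network of small variation recovers it, but no fixed set of substantially fewer bits reveals it. Adding noise to the bits then supplies the factor $\epsilon^{-2}$, and concealing their positions supplies the factor $\log d_{in}$.

\subsection{A hidden bit}

Fix integers $g\ge2$ and $k,N\ge1$, and put $n=7000\cdot2^gN$. Take $n$ complete binary trees of height $g$, indexed by $[n]$. The following is a standard unique-neighbor property of random graphs, as used for expander codes \cite{SS}. It is proved in the appendix.

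\begin{lemma}\label{lem:expand}
Each leaf $\lambda$ can be given a list $\Gamma(\lambda)\in[n]^5$ so that, for every set $U$ of at most $N$ leaves, at least $|U|$ indices occur exactly once in the combined lists of $U$.
\end{lemma}

Fix such lists. All random choices in this paragraph are uniform and independent, and bits are added modulo two. Draw $b^0,\dots,b^k\in\{0,1\}^n$. For each \emph{stage} $i\in\{0,\dots,k-1\}$ and each tree $j$, draw a depth $s_{ij}\in\{0,\dots,g-1\}$, and call the vertices at that depth \emph{selected}. For each selected vertex $\nu$, draw a bit $\xi^i_\nu$. Set $e^i_\lambda=\xi_\nu^i$ for the leaves under its left child, and $e^i_\lambda=\xi^i_\nu+b^i_j$ for those under its right child. Define the \emph{masks}
\begin{equation}\label{eq:mask}
y^i_\lambda=e^i_\lambda+\sum_{j'\in\Gamma(\lambda)}b^{i+1}_{j'},
\end{equation}
where entries of the list are counted with multiplicity.

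The hidden bit is $\beta=b_1^0$. The vector $y\in\{0,1\}^r$ consists of the masks, the bits $b^k_j$, the indicators $\mathbf 1\{s_{ij}=s\}$, and one constant entry $1$. Thus
\[
n2^g\le r=kn(2^g+g)+n+1\le3kn2^g .
\]

\begin{lemma}\label{lem:compute}
There is a ramp network $F$ without offsets such that $F(y)=\beta$ for every outcome. It has $k(g+3)$ hidden layers, each of width at most $14r$, and variation at most $A:=g\,330^k$.
\end{lemma}

\begin{proof}
We use signed weights and real arithmetic. The entries of $y$ are nonnegative, so $r$ ramps carry them through each layer. All constants below are multiples of the constant entry.

Suppose $b^{i+1}$ has been computed. By \eqref{eq:mask}, $e^i_\lambda$ is the parity of a sum $\Sigma$ of six available bits, namely
\[
e^i_\lambda=\phi(\Sigma)+2\sum_{t=1}^5(-1)^t\phi(\Sigma-t).
\]
Two layers therefore compute all $e^i_\lambda$ and $1-e^i_\lambda$.

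Feed these two sets of values to two copies of tree $j$. A vertex at depth $s$ whose children have values $z,z'$ computes
\[
\phi\big(\tfrac12(z+z'-\mathbf 1\{s_{ij}=s\})\big).
\]
Below the selected depth, it reproduces the common value of its children. At the selected depth it equals $zz'/2$, and the values in the two copies add up to $(1-b^i_j)/2$. Above that depth it takes averages. The two root values $\zeta,\zeta'$ thus satisfy $b_j^i=\phi(1-2\zeta-2\zeta')$.

One stage takes $g+3$ layers. Each has at most $6n2^g+r\le7r$ ramps, or $14r$ after doubling for signs. Suppose the incoming bits have input variation at most $W$, where $W\ge g$. Then $e^i_\lambda$ and $1-e^i_\lambda$ have input variation at most $66W+31$. Each tree level adds $1/2$. So $b^i_j$ has input variation at most $1+4(66W+31+g/2)\le330W$. Iterating from $W=g$ proves the claim.
\end{proof}

Each stage multiplies the variation by a constant. In contrast, it multiplies the number of bits that must be read by $g$, up to the limit $N$.

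\begin{lemma}\label{lem:hide}
Any randomized rule that sees a fixed set of at most $N$ entries of $y$ misidentifies $\beta$ with probability at least $(1-Ng^{-k})/2$.
\end{lemma}

\begin{proof}
For a set $S$ of leaves, let $\partial S$ be the set of indices occurring an odd number of times in its lists. Let $K_k$ be the set of $j$ for which $b_j^k$ is seen. For $i=k-1,\dots,0$, define two sets.
\begin{itemize}
\item $U_i$ is the union of all sets $S$ of leaves whose stage $i$ masks are seen and which satisfy $\partial S\subset K_{i+1}$.
\item $K_i$ is the set of trees in which some vertex selected at stage $i$ has leaves of $U_i$ under both children.
\end{itemize}
An index occurring exactly once in the lists of $U_i$ belongs to $\partial S$ for one of these sets $S$, and hence to $K_{i+1}$. Since $|U_i|\le N$, Lemma \ref{lem:expand} gives $|U_i|\le|K_{i+1}|$.

For a set of $t\ge1$ leaves of a binary tree, exactly $t-1$ vertices have members of the set under both children. Moreover $U_i$ depends only on the depths drawn at stages greater than $i$. It follows that $\E|K_i|\le\E|U_i|/g\le\E|K_{i+1}|/g$, and so $\Prob(K_0\ne\emptyset)\le Ng^{-k}$.

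Condition on all the depths. The masks and the bits $b_j^k$ are now linear forms over $\mathbb F_2$ in the independent uniform bits $b$ and $\xi$. If $\beta$ is outside the span of the forms that are seen, it is independent of them. So it suffices to show that $K_0\neq\emptyset$ whenever there is an identity
\[
b_1^0=\sum_{i=0}^{k-1}\sum_{\lambda\in S_i}y^i_\lambda+\sum_{j\in J_k}b^k_j
\]
whose right side involves only entries that are seen.

For $i<k$, let $J_i$ be the set of $j$ for which $b^i_j$ has coefficient one in $\sum_{\lambda\in S_i}e^i_\lambda$. Comparing coefficients of the $b$'s gives $J_0=\{1\}$ and $\partial S_i=J_{i+1}$. Comparing coefficients of the $\xi$'s shows that each vertex selected at stage $i$ has an even number of leaves of $S_i$ under it.

We claim that $J_i\subset K_i$. This holds for $i=k$. If it holds for $i+1$, then $S_i\subset U_i$. For $j\in J_i$, some selected vertex of tree $j$ has an odd number of leaves of $S_i$ under its right child, and therefore also under its left child. Hence $j\in K_i$. By induction $1\in K_0$.
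\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(a)}

Choose
\[
k=\Big\lceil\frac{2\log T}{\log g}\Big\rceil,\qquad D=k(g+3)+1,\qquad
N=\Big\lfloor\frac{T^2}{10^7D^2k\,4^g}\Big\rfloor .
\]
For $g_0$ large, we have $D+1\le2gk\le6g\log T/\log g\le L$. Also $g^k\ge T^2\ge10N$ and $r\le T^2/(400D^2)$. Because $g\le\sqrt{\log T}$, each of $D$, $k$, $4^g$ and $A$ is at most $T^{O(1/\log g)}$, as is any absolute constant. In particular $N=T^{2-O(1/\log g)}\ge1$. For a suitable $C$ we therefore have
\[
\theta:=\frac{10A\epsilon}V\le1,\qquad
t_0:=\frac{N^2}{100\,r\theta^2}\ge5\,T^{2-\eta}\frac{V^2}{\epsilon^2}.
\]

Let $m=\lceil V^2/\epsilon^2\rceil$ and $R=rm$. Then $R\le(TV/\epsilon)^2/200\le d_{in}$. Enumerate the entries of $y$ as $y_1,\dots,y_r$. Given $y$, let $X\in\{-1,1\}^R$ consist of independent signs, arranged in $r$ blocks of size $m$, with mean $\theta y_i$ in block $i$. Let $P$ be the law of $X$, with unused coordinates held constant. Writing $\bar X_i$ for the block averages, define
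\[
f(X)=\frac VA\,F\big(\phi(\bar X_1),\dots,\phi(\bar X_r)\big).
\]
This network has $D$ hidden layers and variation at most $V$. Its value is nonnegative, so it extends to depth $L$ by layers consisting of one ramp. Its spread is then at most $L+D\sqrt{14r}\le T$. Thus $f\in\calF$.

By homogeneity, $(V/A)F(\theta y)=10\epsilon\beta$. Furthermore $|F(z)-F(z')|\le\sum_i\omega_i|z_i-z_i'|$, where $\omega_i$ is the total weight of the paths ending at coordinate $i$, and $\sum_i\omega_i\le A$. Each $\phi(\bar X_i)-\theta y_i$ has mean square at most $1/m$. Hence $f(X)-10\epsilon\beta$ has root mean square at most $\epsilon$. By Markov's inequality,
\begin{equation}\label{eq:guess}
\E(h-f(X))^2\le\epsilon^2\quad\Longrightarrow\quad\Prob\big(\mathbf 1\{h>5\epsilon\}\ne\beta\big)\le0.16
\end{equation}
for any random variable $h$. Part (a) now follows from the next lemma.

\begin{lemma}\label{lem:noise}
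Any randomized rule that sees a fixed set of at most $t_0$ coordinates of $X$ misidentifies $\beta$ with probability at least $0.4$.
\end{lemma}

\begin{proof}
Suppose it sees $n_i$ signs of block $i$, with law $Q_{i,y_i}$ given $y$. One sign of mean $\theta$ has relative entropy at most $\theta^2$ from a uniform sign. By Pinsker's inequality, the total variation distance $\tau_i$ between $Q_{i,0}$ and $Q_{i,1}$ is at most $\theta\sqrt{n_i}$. Separating their common part, write $Q_{i,y_i}=(1-\tau_i)Q_i+\tau_iQ'_{i,y_i}$.

The observations can thus be simulated from $(y_i)_{i\in O}$, where $O$ is independent of $(y,\beta)$ and contains each $i$ independently with probability $\tau_i$. We have $\E|O|\le\theta\sqrt{rt_0}=N/10$, so $|O|\le N$ with probability at least $0.9$. Given any such $O$, Lemma \ref{lem:hide} bounds the error probability below by $0.45$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(b)}

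Universal covers are closely related to one-way communication protocols \cite{FX}. We borrow the index gadget and the density-restoring argument from lifting theorems in communication complexity \cite{GLMWZ,GPW}.

Let $q=\lfloor d_{in}/R\rfloor$ and $\kappa=30R$, so that $q/\kappa\ge d_{in}/(60R^2)\ge d_{in}^{1/5}$. Arrange $Rq$ coordinates in $R$ rows of length $q$, and hold the rest constant. For $\pi\in[q]^R$, put
\[
f_\pi(x)=f(x_{1,\pi_1},\dots,x_{R,\pi_R}),
\]
which belongs to $\calF$. Under $P_\pi$, set $x_{i,\pi_i}=X_i$ and fill the other entries of the array with independent uniform signs.

Let $\calG$ be a universal $\epsilon$-cover. A single $h\in\calG$ satisfies $\|f_\pi-h\|_{P_\pi}\le\epsilon$ for all $\pi$ in some set $\Pi$ of size at least $q^R/|\calG|$. For $\pi$ uniform on $\Pi$, choose a largest $I\subset[R]$, possibly empty, for which some $\alpha$ has $\Prob(\pi_I=\alpha)\ge\kappa^{-|I|}$. This probability is at most $|\calG|q^{-|I|}$, and therefore
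\begin{equation}\label{eq:I}
\log|\calG|\ge|I|\log(q/\kappa)\ge\tfrac15|I|\log d_{in}.
\end{equation}

Now draw $\pi$ conditionally on $\pi_I=\alpha$, independently of $(X,\beta)$, and form $x$ as above. By maximality of $I$, for $S$ disjoint from $I$, each value of $\pi_S$ has probability at most $\kappa^{-|S|}$. Given $(X,\beta)$, the rows outside $I$ are independent of those in $I$. Their density with respect to uniform signs is $\E_\pi\prod_{i\notin I}(1+X_ix_{i,\pi_i})$. With $\pi'$ an independent copy of $\pi$, this density has second moment
\[
\E\,2^{\#\{i\notin I:\,\pi_i=\pi'_i\}}=\sum_{S\subset[R]\setminus I}\Prob(\pi_S=\pi_S')\le(1+1/\kappa)^R\le e^{1/30}.
\]
Replacing these rows by fresh uniform signs therefore changes the law of $(x,\beta)$ by at most $\frac12\sqrt{e^{1/30}-1}<0.1$ in total variation.

By \eqref{eq:guess}, the rule $\mathbf 1\{h(x)>5\epsilon\}$ errs with probability at most $0.16$ before the replacement, and so at most $0.26$ after it. After the replacement it sees only $(X_i)_{i\in I}$. Lemma \ref{lem:noise} forces $|I|>t_0$, and \eqref{eq:I} gives the result. \qed

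\appendix
\section{Appendix}

\subsection{Reduced Variation}

Let $j^*$ maximize $p_{jk}$ over $k$, and put $q_j=1-p_{jj^*}$. The reduced composite variation of \cite{BK18} is obtained by using $q_jV_j^{in}$ in place of $V_j^{in}$ in $\overline V$. It vanishes on every multiple of a single path, so a finite cover also requires some bound on $V$. We obtain the accuracy stated in \cite{BK18} without the factor $L-2$ in the log-cardinality.

\begin{theorem}\label{thm:red}
Let $\epsilon=Lv^{red}/\sqrt M>0$. The depth $L$ networks with reduced composite variation at most $v^{red}$ and variation at most $V_1$ have a universal $2\epsilon$-cover of log-cardinality at most $CM\log\big(2Md_{in}(1+V_1/\epsilon)\big)$.
\end{theorem}

\begin{proof}
Put $T'=\sum_j\sqrt{a_jq_j}$. As in \eqref{eq:spread}, $VT'\le Lv^{red}$. Define $m_j$ as in \eqref{eq:alloc}, but from
\[
t_j=\min\big\{(M/T')\sqrt{a_j/q_j},\ V_1^2/\epsilon^2\big\},
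\]
where the first term is infinite if $q_j=0$. Since $c_j\le1/t_j$, inequality \eqref{eq:snell} gives $\Sn_0(c)\le\epsilon^2/V_1^2+T'^2/M$. Round $V$ at random, without bias, to an adjacent multiple of $\epsilon$. The argument of Section \ref{sec:proof} yields $\E\|f-\tilde f\|_P^2\le2\epsilon^2$.

Call a draw by $j$ exceptional if it is not $j^*$. The expected number of exceptional draws is at most $3\sum_jq_jt_j\le3M$. With probability at least $1/2$ there are at most $6M$, and some such outcome has squared error at most $4\epsilon^2$.

A retained hidden unit with no exceptional draw just applies $\pm\phi$ to one node. Any composition of such maps is $\phi$, $-\phi$ or zero. After contracting these units, $\tilde f$ is described by at most $6M+1$ units and $12M+1$ links. Each link carries one of the maps $\mathrm{id},\phi,-\phi,0$, and a weight that is a ratio of integers not exceeding $V_1^2/\epsilon^2+2$. Counting these descriptions and the values of the rounded $V$ gives the bound.
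\end{proof}

\subsection{Proof of Lemma \ref{lem:expand}}

Choose all list entries independently and uniformly from $[n]$. Fix a set of $t\le N$ leaves. If fewer than $t$ indices occur exactly once among its $5t$ entries, then fewer than $3t$ distinct indices occur. So at least $2t$ entries repeat an earlier one. This has probability at most $2^{5t}(5t/n)^{2t}$. There are at most $(en2^g/t)^t$ sets of $t$ leaves. The probability that the lemma's conclusion fails is thus at most
\[
\sum_{t=1}^N\Big(\frac{800e\,2^gt}{n}\Big)^t\le\sum_{t\ge1}3^{-t}<1,
\]
and suitable lists exist. \qed

\end{document}
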